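# A Short Proof that Stochastic Constrained DRO Has Complexity Independent of Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi, Lyu, Chan, Bai and Yang (2023) showed that Kullback–Leibler constrained distributionally robust optimization (DRO) can be solved with a constant batch size and a number of samples independent of the size of the data set. Their bounds are $\widetilde O(1/\epsilon^3)$ for non-convex losses and $O(1/\epsilon^2)$ for convex losses. We give a short, self-contained proof of all four of their convergence theorems, with their parameter choices. Each follows from a single inequality, obtained by adding a polarization estimate for one projected step to a recursion for the estimation error. The argument also removes the logarithm from the non-convex bound and the large initial batch from the convex analysis. We keep one scalar estimate at least $1$ when forming the search direction. The original proof uses this lower bound tacitly, and we show that without a safeguard the accelerated algorithm can be undefined.

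## 1 Introduction

DRO trains a model against the worst reweighting of the data in a prescribed set. Primal-dual methods store one weight per example, which is costly when the number $n$ of examples is large. Qi et al. (2023) avoid this cost for the problem

$$
\min_{\mathbf w\in\mathcal W}\ \max_{\mathbf p\in\Delta_n:\ \mathrm{KL}(\mathbf p,\mathbf 1/n)\le\rho}\ \sum_{i=1}^n p_i\ell_i(\mathbf w)-\lambda_0\,\mathrm{KL}(\mathbf p,\mathbf 1/n), \tag{1}
$$

where $\Delta_n$ is the probability simplex, $\ell_i$ is the loss on example $i$, and $\rho,\lambda_0>0$. They work with its dual form

$$
\min_{\mathbf w\in\mathcal W,\ \lambda\ge\lambda_0}F(\mathbf w,\lambda):=\lambda\log\Big(\frac1n\sum_{i=1}^n \exp\frac{\ell_i(\mathbf w)}{\lambda}\Big)+(\lambda-\lambda_0)\rho. \tag{2}
$$

Their main result concerns a variance-reduced method, ASCDRO. It finds an $\epsilon$-stationary point with $\widetilde O(1/\epsilon^3)$ samples. For convex losses, its restarted version finds an $\epsilon$-optimal point with $O(1/\epsilon^2)$ samples. A moving-average method, SCDRO, needs $O(1/\epsilon^4)$ and $O(1/\epsilon^3)$ samples in the two settings.

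The original analysis has seventeen numbered lemmas and imports an inequality from Xu et al. (2019). It bounds the accumulated step lengths, estimation errors and subgradients separately, and then substitutes these bounds into one another. This suggests a question.

> *Is there one elementary inequality from which all four complexity bounds can be read off?*

We obtain such an inequality in three steps.

(i) One Lipschitz estimate captures the compositional structure (Lemma 1). It gives the smoothness of $F$ and lets us treat the three estimators of ASCDRO as one vector.

(ii) A projected step from $\mathbf x$ to $\mathbf x'$ along $\mathbf z$, with scaled displacement $\mathbf m$, supplies a subgradient $\mathbf r$ at $\mathbf x'$ such that

$$
\|\mathbf r\|^2+\|\mathbf m\|^2=2\langle\mathbf r,\mathbf m\rangle+\|\nabla F(\mathbf x')-\mathbf z\|^2 .
$$

Expanding $F$ at the new point bounds the inner product by the decrease of $F$. Thus stationarity and step length are controlled together (Lemma 2).

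(iii) When the recursion for the estimation error (Lemma 3) is added, the step length cancels. Summing the result gives the desired inequality (Lemma 4).

## 2 Related Work

**Constrained DRO.** Levy et al. (2020) gave methods with complexity independent of $n$ for convex DRO. Qi et al. (2021) applied compositional optimization to KL-regularized DRO, and Qi et al. (2023) extended that approach to (1). Zhang et al. (2024) also study non-convex constrained DRO at large scale. Table 1 lists the results reproved here.

*Table 1: The first two rows bound the expected squared stationarity measure after $T$ iterations. The last two count samples for convex losses.*

| Algorithm | Qi et al. (2023) | This paper |
|---|---|---|
| SCDRO | Theorem 1: $\frac{(624\sigma^2+280\Delta)L_F^2}{\sqrt T}+\frac{20L_F^2\Delta}{T}$ | $\frac{(176\sigma^2+40\Delta)L_F^2}{\sqrt T}$ |
| ASCDRO | Theorem 2: $O(T^{-2/3}\log T)$ | $O(T^{-2/3})$ |
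| RSCDRO | Theorem 3, Corollary 1: $O(\epsilon^{-3})$, proved with initial batch $\Theta(1/\epsilon)$ | $O(\epsilon^{-3})$, initial batch $1$ |
| RASCDRO | Theorem 4, Corollary 2: $O(\epsilon^{-2})$, proved with initial batch $\Theta(1/\epsilon)$ | $O(\epsilon^{-2})$, initial batch $1$ |

**Proximal Momentum Methods.** The closest short arguments we know concern objectives without a nested expectation. Liu et al. (2020) analyze proximal STORM with two lemmas, and also offset the estimation error against the step length. They bound the gradient mapping, using a constant step size and a growing initial batch. Xu and Xu (2020) allow decreasing steps, at the price of a logarithm. Gao et al. (2024) bound the stronger subgradient measure for Polyak momentum. They use separate lemmas for descent and for the subgradient, joined by a Lyapunov function. Our Lemma 2 does the work of both. The subgradient in it is the standard one of Nesterov (2013). Its unconstrained analogue is well known (Li et al., 2021; see also Jiang et al., 2026a).

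**Variance Reduction.** The ASCDRO half of Lemma 3 is the STORM recursion of Cutkosky and Orabona (2019). To avoid the logarithm, we divide by the step size and the momentum parameter and then sum by parts, using bounded function values. This device comes from the unconstrained analysis of STORM$^+$ (Levy et al., 2021).

**Compositional Optimization.** The two moving averages of SCDRO go back to Ghadimi et al. (2020). Restarted STORM methods for compositional problems appear in Qi et al. (2021) and Jiang et al. (2022). The latter paper and Qi et al. (2023) carry separate bounds for the objective gap and the estimation errors from stage to stage. Here a single sum of the two contracts. Truncating an estimator to a known range is also an established device (Jiang et al., 2022; 2026b). We prove all the estimates we use from this literature.

## 3 Preliminaries

**Notations.** Write $\mathbf x=(\mathbf w,\lambda)$, $g_i(\mathbf x)=\exp(\ell_i(\mathbf w)/\lambda)$ and $g=\frac1n\sum_i g_i$. Set $h_i=(g_i,\nabla g_i)$ and $h=(g,\nabla g)$. Every sampled index $i$ is uniform on $[n]=\{1,\dots,n\}$ and independent of the past. With $C$ as below, let

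$$
\tilde\lambda=\lambda_0+C/\rho,\qquad \mathcal X=\mathcal W\times[\lambda_0,\tilde\lambda].
$$

We write $\Pi_{\mathcal X}$ for the Euclidean projection and $N_{\mathcal X}$ for the normal cone.

**Assumption 1.**

(a) The set $\mathcal W\subset\mathbb R^d$ is closed and convex, and $\|\mathbf w\|\le R$ on it.

(b) On $\mathcal W$, each $\nabla\ell_i$ is $L$-Lipschitz, $\|\nabla\ell_i\|\le G$, and $0\le\ell_i\le C$.

(c) The starting point $\mathbf x_1\in\mathcal X$ satisfies $F(\mathbf x_1)-\min_{\mathcal X}F\le\Delta$.

**Assumption 2.** For some $\sigma>0$, both $\mathbb E_i|g_i-g|^2$ and $\mathbb E_i\|\nabla g_i-\nabla g\|^2$ are at most $\sigma^2$ on $\mathcal X$.

**Remark.** These are the hypotheses used by Qi et al. (2023), who invoke $\ell_i\ge0$ in their Appendix A. Bounded losses of either sign can be shifted by a constant, which only shifts $F$.

Lagrangian duality and the Gibbs variational formula turn (1) into (2). Restricting (2) to $\mathcal X$ loses nothing, because $\lambda>\tilde\lambda$ implies $F(\mathbf w,\lambda)>C\ge F(\mathbf w,\lambda_0)$. On $\mathcal X$ we have $0\le F\le 2C$.

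To treat all settings together, fix $\mu\in[0,1]$ and let $F_\mu(\mathbf x)=F(\mathbf x)+\frac\mu2\|\mathbf x\|^2$. Let $\bar F_\mu$ be $F_\mu$ plus the indicator function of $\mathcal X$. Stationarity is measured by the regular subdifferential:

$$
S_\mu(\mathbf x):=\operatorname{dist}\big(0,\hat\partial\bar F_\mu(\mathbf x)\big)=\operatorname{dist}\big(0,\nabla F_\mu(\mathbf x)+N_{\mathcal X}(\mathbf x)\big).
$$

The gradient $\nabla g_i=g_i\cdot(\nabla\ell_i/\lambda,\,-\ell_i/\lambda^2)$ is a product of bounded Lipschitz functions on $\mathcal X$. Hence $g_i$ and $\nabla g_i$ have Lipschitz constants $L_g$ and $L_{\nabla g}$ depending only on $C,G,L,\lambda_0$, with $\|\nabla g_i\|\le L_g$. Any valid values may be used. Put

$$
a=1+\tilde\lambda L_g,\qquad b=\tilde\lambda,\qquad L_F=aL_g+bL_{\nabla g}+L_g+1+b,\qquad V=L_F^2\sigma^2 .
$$

This $L_F\ge1$ is the constant of Qi et al. (2023). For $s\in\mathbb R$ and $\mathbf q\in\mathbb R^{d+1}$, define $\|(s,\mathbf q)\|_*^2=a^2s^2+b^2\|\mathbf q\|^2$ and

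$$
\Psi(\mathbf x,s,\mathbf q)=\frac{\lambda}{\hat s}\,\mathbf q+(\log\hat s+\rho)\,\mathbf e_\lambda+\mu\mathbf x,\qquad \hat s=\max\{s,1\},
$$

where $\mathbf e_\lambda$ is the last coordinate vector. Since $g\ge1$, we have $\nabla F_\mu(\mathbf x)=\Psi(\mathbf x,h(\mathbf x))$.

**Lemma 1.** *For $\mathbf x,\mathbf x'\in\mathcal X$, arbitrary $s,s',\mathbf q$, and $\|\mathbf q'\|\le L_g$,*

$$
\|\Psi(\mathbf x,s,\mathbf q)-\Psi(\mathbf x',s',\mathbf q')\|\le a|s-s'|+b\|\mathbf q-\mathbf q'\|+(L_g+\mu)\|\mathbf x-\mathbf x'\|. \tag{3}
$$

*Moreover, $\nabla F_\mu$ is $L_F$-Lipschitz, each $h_i$ is $L_F$-Lipschitz into $\|\cdot\|_*$, and $\mathbb E_i\|h_i-h\|_*^2\le(a^2+b^2)\sigma^2\le V$.*

Constants hidden in $O(\cdot)$ never depend on $n$, $T$, $\mu$ or $\epsilon$.

## 4 Constrained DRO with Non-convex Losses

Both algorithms of Qi et al. (2023) iterate

$$
\mathbf x_{t+1}=\Pi_{\mathcal X}(\mathbf x_t-\eta_t\mathbf z_t)
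$$

and then draw one index $i$ to form $\mathbf z_{t+1}$. In the theorems of this section $\mu=0$. Throughout, $\tau$ is uniform on $[T]$ and independent of the samples.

### 4.1 Basic Algorithm: SCDRO

SCDRO starts from one sample, with $s_1=g_i(\mathbf x_1)$ and $\mathbf z_1=\Psi(\mathbf x_1,h_i(\mathbf x_1))$. It updates

$$
\begin{aligned}
s_{t+1}&=(1-\beta_t)s_t+\beta_t\,g_i(\mathbf x_{t+1}),\\
\mathbf z_{t+1}&=(1-\beta_t)\mathbf z_t+\beta_t\,\Psi(\mathbf x_{t+1},s_{t+1},\nabla g_i(\mathbf x_{t+1})).
\end{aligned}
$$

Here $s_t\ge1$ always, so the floor in $\Psi$ has no effect.

**Theorem 1.** *Under Assumptions 1 and 2, SCDRO with $\beta_t=1/\sqrt T$ and $\eta_t=\beta_t/(20L_F^2)$ satisfies*

$$
\mathbb E\,S_0(\mathbf x_{\tau+1})^2\le(176\sigma^2+40\Delta)\,L_F^2/\sqrt T .
$$

**Remark.** The sample complexity is therefore $O(1/\epsilon^4)$. The original statement names $\mathbf x_\tau$, but its proof bounds a subgradient at $\mathbf x_{\tau+1}$, as we do. Passing to $\mathbf x_\tau$ adds at most $S_0(\mathbf x_1)^2/T$, where

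$$
S_0(\mathbf x_1)\le\|\nabla F(\mathbf x_1)\|\le\tilde\lambda L_g+C/\lambda_0+\rho. \tag{4}
$$

Some such term is necessary. For $n=T=1$ and $\mathbf x_1$ near the minimizer with $\lambda_1>\lambda_0$, both $\sigma$ and $\Delta$ can be arbitrarily small while $S_0(\mathbf x_1)\ge\rho$.

### 4.2 Accelerated Algorithm: ASCDRO

We collect the three estimators of ASCDRO in one vector $\mathbf y_t=(s_t,\mathbf q_t)$, which tracks $h(\mathbf x_t)$:

$$
\mathbf y_1=h_i(\mathbf x_1),\qquad \mathbf y_{t+1}=h_i(\mathbf x_{t+1})+(1-\beta_t)\big(\mathbf y_t-h_i(\mathbf x_t)\big),\qquad \mathbf z_t=\Psi(\mathbf x_t,\mathbf y_t).
$$

The printed algorithm has $s_t$ in place of $\hat s_t$, and its analysis applies estimates valid for $s_t\ge1$. On any run where that bound holds, the two versions coincide. Appendix D shows that without the floor, $\log s_t$ can be undefined with positive probability.

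**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\alpha>1$. Put*

$$
\gamma=\frac{\alpha\sigma^{2/3}}{L_F},\qquad \omega=\max\{2\sigma^2,(16L_F^2\gamma)^3\},\qquad c=\frac{\sigma^2}{14L_F\gamma^3}+130L_F^4 .
$$

*For ASCDRO with $\eta_t=\gamma(\omega+t\sigma^2)^{-1/3}$ and $\beta_t=c\eta_t^2$, both $\mathbb E\,S_0(\mathbf x_\tau)^2$ and $\mathbb E\,S_0(\mathbf x_{\tau+1})^2$ are $O(T^{-2/3})$.*

**Remark.** These are the original parameters. The sample complexity is $O(1/\epsilon^3)$ with no logarithmic factor.

## 5 Restarted Algorithms for Convex Problems

Now let every $\ell_i$ be convex and let $0<\mu\le1$. Fix a constant $\epsilon_1>0$ with $\epsilon_1\ge F_\mu(\mathbf x_1)-\min_{\mathcal X}F_\mu$, and put $\epsilon_k=2^{1-k}\epsilon_1$.

The restarted algorithms initialize once, from a single sample. Stage $k$ runs SCDRO or ASCDRO on $F_\mu$ for $T_k$ iterations with constant parameters $\beta_k,\eta_k$. It hands the iterate and the estimators at a uniformly random time in $[T_k]$ to the next stage. Let $\mathbf x^{(k)}$ be the point at which stage $k$ starts.

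Both schedules take $\beta_k=\frac1c\min\{\mu\epsilon_k/\sigma^2,1\}$, and $T_k$ is rounded up.

**Restarted SCDRO (RSCDRO).**

$$
c=384L_F^2,\qquad \eta_k=\frac{\beta_k}{12L_F^2},\qquad T_k=\frac{32}{\mu\eta_k}.
$$

**Restarted ASCDRO (RASCDRO).**

$$
c=768L_F^2,\qquad \eta_k=\frac1{24cL_F}\min\Big\{\frac{\sqrt{\mu\epsilon_k}}{\sigma},\frac1{L_F}\Big\},\qquad T_k=\max\Big\{\frac8{\mu\eta_k},\frac{192cV}{\mu\epsilon_k}\Big\}.
$$

These are the schedules in Lemmas 4 and 5 of Qi et al. (2023). Their Lemma 5 prints $\sigma^2$ for the $\sigma$ in $\eta_k$, but the computation in its proof uses $\sigma$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with convex losses, and let $0<\epsilon\le\epsilon_1$. For $K=\log_2(\epsilon_1/\epsilon)+O(1)$, both algorithms satisfy $\mathbb E F_\mu(\mathbf x^{(K)})-\min_{\mathcal X}F_\mu\le\epsilon$. The number of samples is*

$$
O\Big(\frac1{\mu^2\epsilon}\Big)\ \text{ for RSCDRO},\qquad O\Big(\max\Big\{\frac1{\mu\epsilon},\frac1{\mu^{3/2}\sqrt\epsilon}\Big\}\Big)\ \text{ for RASCDRO}.
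$$

**Corollary 1.** *With $\mu=\epsilon/(2(R^2+\tilde\lambda^2))\le1$, a point with $\mathbb EF(\mathbf x)-\min_{\mathcal X}F\le\epsilon$ is found by RSCDRO with $O(1/\epsilon^3)$ samples and by RASCDRO with $O(1/\epsilon^2)$ samples.*

**Remark.** The original proofs initialize the estimators with a batch of order $1/(\mu\epsilon_1)$. Theorem 3 uses batch size one from the start.

## 6 Conclusions

The four guarantees of Qi et al. (2023) follow from one inequality, which bounds the subgradients and the estimation errors together. The choice of estimator enters only through a one-step recursion, and each parameter schedule only has to meet a few simple conditions. As in the original results, the constants depend exponentially on $C/\lambda_0$.

## A Preliminary Lemmas

**Proof of Lemma 1.** The maps $s\mapsto1/\hat s$ and $s\mapsto\log\hat s$ are $1$-Lipschitz, and

$$
\frac{\lambda\mathbf q}{\hat s}-\frac{\lambda'\mathbf q'}{\hat s'}=\frac\lambda{\hat s}(\mathbf q-\mathbf q')+\lambda\Big(\frac1{\hat s}-\frac1{\hat s'}\Big)\mathbf q'+\frac{\lambda-\lambda'}{\hat s'}\,\mathbf q' .
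$$

This gives (3). By (3), $\nabla F_\mu=\Psi(\cdot,h(\cdot))$ has Lipschitz constant $aL_g+bL_{\nabla g}+L_g+\mu\le L_F$. Each $h_i$ has Lipschitz constant $aL_g+bL_{\nabla g}\le L_F$. Finally, $\sqrt{a^2+b^2}\le1+b\sqrt{1+L_g^2}\le1+b+bL_g^2\le L_F$. ∎

**Lemma 2.** *Let $\mathbf x\in\mathcal X$, let $\mathbf z$ be any vector, and let $0<L_F\eta\le1/12$. Put $\mathbf x'=\Pi_{\mathcal X}(\mathbf x-\eta\mathbf z)$ and $\mathbf m=(\mathbf x-\mathbf x')/\eta$. Then*

$$
S_\mu(\mathbf x')^2+\tfrac89\|\mathbf m\|^2\le\tfrac2\eta\big(F_\mu(\mathbf x)-F_\mu(\mathbf x')\big)+2\|\mathbf z-\nabla F_\mu(\mathbf x)\|^2 .
$$

*Proof.* The projection gives $\mathbf m-\mathbf z\in N_{\mathcal X}(\mathbf x')$. So $\mathbf r=\nabla F_\mu(\mathbf x')+\mathbf m-\mathbf z$ has norm at least $S_\mu(\mathbf x')$. Also $\langle\mathbf m-\mathbf z,\mathbf m\rangle\le0$, because $\mathbf x\in\mathcal X$. By smoothness, expanding at $\mathbf x'$,

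$$
2\langle\mathbf r,\mathbf m\rangle\le2\langle\nabla F_\mu(\mathbf x'),\mathbf m\rangle\le\tfrac2\eta\big(F_\mu(\mathbf x)-F_\mu(\mathbf x')\big)+L_F\eta\|\mathbf m\|^2 .
$$

Furthermore,

$$
\|\mathbf r-\mathbf m\|^2=\|\nabla F_\mu(\mathbf x')-\mathbf z\|^2\le2\|\mathbf z-\nabla F_\mu(\mathbf x)\|^2+2L_F^2\eta^2\|\mathbf m\|^2 .
$$

The two left sides add up to $\|\mathbf r\|^2+\|\mathbf m\|^2$, and $L_F\eta+2L_F^2\eta^2\le7/72<1/9$. ∎

## B Proofs in Section 4

### B.1 Technical Lemmas

Call positive parameters $(\eta,\beta)$ *admissible* if $\beta\le1$ and

$$
L_F\eta\le\beta/12\quad\text{(SCDRO)},\qquad L_F\eta\le\min\{1/12,\sqrt\beta/6\}\quad\text{(ASCDRO)}.
$$

Let $\mathbf m_t=(\mathbf x_t-\mathbf x_{t+1})/\eta_t$, and define the estimation error by

$$
\mathcal E_t=\begin{cases}\|\mathbf z_t-\nabla F_\mu(\mathbf x_t)\|^2+8a^2|s_t-g(\mathbf x_t)|^2&\text{(SCDRO)},\\[2pt] 2\|\mathbf y_t-h(\mathbf x_t)\|_*^2&\text{(ASCDRO)}.\end{cases}
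$$

In both cases $\|\mathbf z_t-\nabla F_\mu(\mathbf x_t)\|^2\le\mathcal E_t$; for ASCDRO this follows from (3). Write

$$
e_t=\mathbb E\,\mathcal E_t,\qquad \delta_t=\mathbb EF_\mu(\mathbf x_t)-\min_{\mathcal X}F_\mu .
$$

By Lemma 1, initialization from one sample gives $e_1\le10V$ for either algorithm. The next two lemmas hold for any $\mu\in[0,1]$ and any initial state with $\mathbf x_1\in\mathcal X$.

**Lemma 3.** *If $(\eta_t,\beta_t)$ is admissible, then*

$$
e_{t+1}\le\big(1-\tfrac{\beta_t}2\big)e_t+\tfrac{\beta_t}9\,\mathbb E\|\mathbf m_t\|^2+12\beta_t^2V .
$$

*Proof.* Drop the subscript $t$ and use primes for time $t+1$. Condition on everything before the new index $i$ is drawn, so that $\mathbf x$ and $\mathbf x'$ are fixed. Let $\kappa=L_F\|\mathbf x'-\mathbf x\|=L_F\eta\|\mathbf m\|$.

*ASCDRO.* We have

$$
\begin{aligned}
\mathbf y'-h(\mathbf x')={}&(1-\beta)\big(\mathbf y-h(\mathbf x)\big)+\beta\big[h_i(\mathbf x')-h(\mathbf x')\big]\\
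&+(1-\beta)\big[h_i(\mathbf x')-h_i(\mathbf x)-h(\mathbf x')+h(\mathbf x)\big].
\end{aligned}
$$

Both square brackets have mean zero. By Lemma 1, their second moments in $\|\cdot\|_*$ are at most $V$ and $\kappa^2$. Hence

$$
\mathbb E_i\mathcal E'\le(1-\beta)^2\mathcal E+4\beta^2V+4\kappa^2,
$$

and admissibility gives $4\kappa^2\le\beta\|\mathbf m\|^2/9$.

*SCDRO.* Let $A=a^2|s-g(\mathbf x)|^2$ and $\mathbf u=\mathbf z-\nabla F_\mu(\mathbf x)$, so that $\mathcal E=\|\mathbf u\|^2+8A$. Separating mean and variance, and then using convexity of the square,

$$
\mathbb E_iA'\le a^2(1-\beta)^2|s-g(\mathbf x')|^2+\beta^2a^2\sigma^2\le(1-\beta)A+\kappa^2/\beta+\beta^2a^2\sigma^2 . \tag{5}
$$

Next put $\boldsymbol\psi=\Psi(\mathbf x',g(\mathbf x'),\nabla g_i(\mathbf x'))$. Then $\mathbf u'=(1-\beta)\mathbf u+\boldsymbol\xi+\mathbf v$, where

$$
\begin{aligned}
\boldsymbol\xi&=\beta\big(\boldsymbol\psi-\nabla F_\mu(\mathbf x')\big),\\
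\mathbf v&=(1-\beta)\big(\nabla F_\mu(\mathbf x)-\nabla F_\mu(\mathbf x')\big)+\beta\big(\Psi(\mathbf x',s',\nabla g_i(\mathbf x'))-\boldsymbol\psi\big).
\end{aligned}
$$

Since $\Psi$ is affine in $\mathbf q$, we have $\mathbb E_i\boldsymbol\xi=0$. Lemma 1 gives $\mathbb E_i\|\boldsymbol\xi\|^2\le\beta^2b^2\sigma^2$ and $\|\mathbf v\|^2\le2\kappa^2+2\beta^2A'$. Expand the square and use $2\langle\mathbf u,\mathbf v\rangle\le\beta\|\mathbf u\|^2+\|\mathbf v\|^2/\beta$:

$$
\begin{aligned}
\mathbb E_i\|\mathbf u'\|^2&\le(1-\beta)\|\mathbf u\|^2+2\,\mathbb E_i\|\boldsymbol\xi\|^2+\tfrac2\beta\,\mathbb E_i\|\mathbf v\|^2\\
&\le(1-\beta)\|\mathbf u\|^2+2\beta^2b^2\sigma^2+4\kappa^2/\beta+4\beta\,\mathbb E_iA' .
\end{aligned}
$$

Add $8+4\beta$ times (5). Since $(8+4\beta)(1-\beta)\le8(1-\beta/2)$, this yields

$$
\mathbb E_i\mathcal E'\le(1-\beta/2)\mathcal E+16\kappa^2/\beta+12\beta^2V,
$$

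and admissibility gives $16\kappa^2/\beta\le\beta\|\mathbf m\|^2/9$. ∎

**Lemma 4.** *If every $(\eta_t,\beta_t)$ is admissible and $1/\beta_{t+1}-1/\beta_t\le1/8$, then*

$$
\sum_{t=1}^T\big(\mathbb E\,S_\mu(\mathbf x_{t+1})^2+e_t\big)\le2\sum_{t=1}^T\frac{\delta_t-\delta_{t+1}}{\eta_t}+\frac{8e_1}{\beta_1}+96V\sum_{t=1}^T\beta_t . \tag{6}
$$

*Proof.* Take expectations in Lemma 2 and add $8/\beta_t$ times Lemma 3. The terms in $\mathbf m_t$ cancel, leaving

$$
\mathbb E\,S_\mu(\mathbf x_{t+1})^2+2e_t\le\frac{2(\delta_t-\delta_{t+1})}{\eta_t}+\frac{8(e_t-e_{t+1})}{\beta_t}+96V\beta_t .
$$

Sum over $t$. Summation by parts gives $\sum_{t=1}^T8(e_t-e_{t+1})/\beta_t\le8e_1/\beta_1+\sum_{t=1}^Te_t$, which proves (6). ∎

### B.2 Proof of Theorem 1

The parameters are constant and admissible. The right side of (6) is at most

$$
\frac{2\Delta}\eta+\frac{80V}\beta+96V\beta T=(40\Delta+176\sigma^2)L_F^2\sqrt T .
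$$

Divide by $T$. ∎

### B.3 Proof of Theorem 2

The definitions give $\eta_t\le1/(16L_F^2)$ and $130L_F^4\le c\le131L_F^4$. Therefore $36L_F^2\eta_t^2\le\beta_t\le1$, and the parameters are admissible. Viewing $t$ as a real variable,

$$
\frac{d}{dt}\,\frac1{\beta_t}=\frac{2\sigma^2\eta_t}{3c\gamma^3}=\frac{2L_F^3\eta_t}{3c\alpha^3}<\frac18,
$$

so Lemma 4 applies. Since $0\le\delta_t\le2C$ and $1/\eta_t$ increases, summation by parts gives $\sum_{t=1}^T(\delta_t-\delta_{t+1})/\eta_t\le2C/\eta_T$. Hence

$$
\sum_{t=1}^T\mathbb E\,S_0(\mathbf x_{t+1})^2\le\frac{4C}{\eta_T}+\frac{80V}{\beta_1}+96V\sum_{t=1}^T\beta_t=O(T^{1/3}),
$$

because $1/\eta_T=O(T^{1/3})$ and $\beta_t=O(t^{-2/3})$. Dividing by $T$ proves the claim for $\mathbf x_{\tau+1}$. By (4), passing to $\mathbf x_\tau$ adds $O(1/T)$. ∎

## C Proofs in Section 5

### C.1 Proof of Theorem 3

The function $(\ell_1,\dots,\ell_n,\lambda)\mapsto\lambda\log\big(\frac1n\sum_i\exp(\ell_i/\lambda)\big)$ is convex, being the perspective of a convex function. It is also nondecreasing in each $\ell_i$. So $F$ is convex and $\bar F_\mu$ is $\mu$-strongly convex. For any subgradient $\mathbf r$ at $\mathbf x$, minimize the lower bound $F_\mu(\mathbf x)+\langle\mathbf r,\mathbf x'-\mathbf x\rangle+\frac\mu2\|\mathbf x'-\mathbf x\|^2$ over $\mathbf x'$. This gives

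$$
2\mu\big(F_\mu(\mathbf x)-\min_{\mathcal X}F_\mu\big)\le S_\mu(\mathbf x)^2 . \tag{7}
$$

Both schedules are admissible: $L_F\eta_k\le\beta_k/12$ for RSCDRO, and $L_F\eta_k\le\sqrt{\beta_k}/24$ for RASCDRO. Direct substitution also shows that

$$
\mu\eta_kT_k\ge8,\qquad \beta_kT_k\ge32,\qquad 96V\beta_k\le\mu\epsilon_k/4 . \tag{8}
$$

*One stage.* Let $\delta^{(k)}$ and $e^{(k)}$ be the expected gap and error at the start of stage $k$, and put $P_k=2\mu\delta^{(k)}+e^{(k)}$. Then $P_{k+1}$ is the average of $2\mu\delta_t+e_t$ over $t\in[T_k]$ in stage $k$. Apply (7) for $t\ge2$, and then (6):

$$
T_kP_{k+1}\le\Big(2\mu+\frac2{\eta_k}\Big)\delta^{(k)}+\frac{8e^{(k)}}{\beta_k}+96V\beta_kT_k .
$$

Using $\mu\le1/\eta_k$ and (8), we obtain

$$
P_{k+1}\le\frac{\mu\delta^{(k)}}2+\frac{8e^{(k)}}{\beta_kT_k}+\frac{\mu\epsilon_k}4\le\frac{P_k+\mu\epsilon_k}4 . \tag{9}
$$

Since $\epsilon_{k+1}=\epsilon_k/2$, it follows that

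$$
P_{k+1}-\mu\epsilon_{k+1}\le\tfrac14(P_k-\mu\epsilon_k). \tag{10}
$$

*The first two stages.* For $k=1,2$ we have $\beta_k=\Omega(\mu)$. Together with (8) and $\eta_k\le\sqrt{\beta_k}$, this gives $\beta_kT_k\ge8\sqrt{\beta_k}/\mu=\Omega(\mu^{-1/2})$. The gaps $\delta^{(k)}$ are at most $2C+(R^2+\tilde\lambda^2)/2$. So the first inequality in (9) gives $P_{k+1}=O(\mu+\sqrt\mu\,P_k)$ for $k=1,2$. As $P_1=O(1)$, we get $P_3=O(\mu)$.

*Counting samples.* For $K\ge3$, inequality (10) now gives

$$
2\mu\delta^{(K)}\le P_K\le\mu\epsilon_K+4^{3-K}P_3=O(\mu2^{-K}).
$$

Thus $K=\log_2(\epsilon_1/\epsilon)+O(1)$ suffices. The stage lengths are $T_k=O(2^k/\mu^2)$ for RSCDRO and $T_k=O(2^k/\mu+2^{k/2}/\mu^{3/2})$ for RASCDRO. Summing these geometric series, with $2^K=O(1/\epsilon)$, gives the stated bounds. ∎

**Remark.** Suppose instead that the initial $h_i(\mathbf x_1)$ is averaged over at least $10V/(\mu\epsilon_1)$ samples, a batch of the order used in the original proofs. Then $P_1\le3\mu\epsilon_1$, and (10) alone gives $\delta^{(k)}\le\epsilon_k$ for $k\ge2$. For $k=1$ this holds by the choice of $\epsilon_1$. So the stagewise bounds of Qi et al. (2023) are recovered as well.

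### C.2 Proof of Corollary 1

For this $\mu$ we have $0\le F_\mu-F\le\epsilon/4$ on $\mathcal X$. Apply Theorem 3 with accuracy $\epsilon/2$. ∎

## D Why ASCDRO Needs a Safeguard

This appendix is not used in the proofs above. It shows that ASCDRO without the floor, run with the parameters of Theorem 2, can reach $s_t\le0$.

Take $\mathcal W=[0,1]$, $\lambda_0=\rho=C=1$ and $\mathbf x_1=(0,1)$. Let the losses be $\ell_1=0$, $\ell_2=1-w$ and $\ell_3=1-w^2$. Suppose the first $N-1$ indices drawn are $1$, the next is $2$, and the following ones are $3$. Then $\mathbf x_N=\mathbf x_1$.

Put $\beta=\beta_{N-1}$ and $\theta_t=\prod_{j=N}^{t-1}(1-\beta_j)$, and let $v_t$ be the $w$-coordinate of $\mathbf q_t$. For $t\ge N$ the update gives $\mathbf y_t-h_3(\mathbf x_t)=\theta_t(\mathbf y_N-h_3(\mathbf x_1))$. With $\mathrm e=\exp(1)$, this means

$$
s_t=g_3(\mathbf x_t)-\theta_t(1-\beta)(\mathrm e-1)\le\mathrm e,\qquad \lambda_tv_t\le-2w_t-\mathrm e\,\theta_t\beta .
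$$

As long as $s_t>0$, we therefore have

$$
w_{t+1}\ge\min\big\{1,\ (1+2\eta_t/\mathrm e)\,w_t+\eta_t\theta_t\beta\big\}.
$$

For $N\le t\le2N$, the parameters satisfy $\eta_t=\Theta(N^{-1/3})$ and $\beta_t=\Theta(N^{-2/3})$. If $s_t$ stayed positive, then $w_{N+1}=\Omega(1/N)$, and $w_t$ would reach $1$ within $O(N^{1/3}\log N)$ further steps. At that time $g_3(\mathbf x_t)=1$ and $\theta_t=1-o(1)$, so $s_t=2-\mathrm e+o(1)$. This is negative for large $N$, a contradiction.

Hence a finite sequence of draws, which has positive probability, leads to $s_t\le0$. At that point $\log s_t$ is undefined.
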